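\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]

\def\erm{\mathrm{e}}
\def\drm{\mathrm{d}}
\def\Bc{\mathcal{B}}
\def\Rc{\mathcal{R}}
\def\Ck{\mathfrak{C}}
\def\bmin{{\beta_{min}}}

\begin{document}

\title{Contact rate epidemic control: the value of a late warning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a population can gain from learning of an epidemic late. The setting is the SIR Mean Field game of Elie, Hubert and Turinici, with identical individuals, an infinite horizon, no discounting, and any smooth, strongly convex cost of distancing. We prove that a late warning never reduces the number of infections at equilibrium, and that neither does any tax or cap which penalizes greater efforts more. A late warning can nevertheless lower everybody's expected cost. As the cost of infection tends to infinity, one well chosen date of warning, with no other intervention, brings the ratio of the equilibrium cost to the societal optimum down to $1$. We then determine how much all these measures can gain. For a vanishingly small initial outbreak in a susceptible population with $\Rc_0>1$, the supremum of the factor by which they divide the cost is $(1-\erm^{1-\Rc_0})/(1-1/\Rc_0)$, and late warnings alone approach it. Its maximum over $\Rc_0$ is $1.2984\ldots$ For arbitrary initial data the factor is less than $2$.

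\medskip
\noindent\textbf{Mathematics Subject Classification.} 92D30, 91A16, 49N80

\medskip
\noindent\textbf{Keywords.} Epidemic control, SIR model, Mean Field Games, cost of anarchy, Braess paradox
\end{abstract}

\section*{Introduction}

People who know that an epidemic is under way reduce their contacts without being told to. Since this protects both them and others, one expects that the earlier they know, the better. But if the epidemic can only end through herd immunity, early precautions mostly decide who is infected first. Everyone then pays to be among the last, and the expense may be wasted for society.

Elie, Hubert and Turinici \cite{EHT} model these choices as a Mean Field game, of the kind introduced by Reluga \cite{Reluga}, and prove that an equilibrium exists. Two observations stand out in their simulations. Selfish individuals start their efforts \emph{before} a planner would. Also, when the epidemic is detected late, individuals react more strongly and the final size hardly changes. Together, these suggest a question that \cite{EHT} does not raise: \emph{can late detection make everybody better off, and by how much?}

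We answer it in the infinite horizon version of their model. We treat late warnings together with all other \emph{hindrances}, that is, time-dependent penalties which are nondecreasing in the effort. No hindrance reduces the final size (Theorem \ref{thm:size}). Yet for a very costly infection, the timing of the warning suffices to remove the cost of anarchy to leading order (Theorem \ref{thm:severe}). For a small initial outbreak and $\Rc_0>1$, the gain is limited by the asymptotically sharp factor $1.2984\ldots$, which is a saving of about $23\%$ (Theorem \ref{thm:sharp}). This bound cannot be deduced from a bound on the cost of anarchy, because for such outbreaks a planner may gain a factor arbitrarily close to $2$.

It is known that equilibrium distancing can be excessive. Rachel \cite{Rachel} shows it for linear costs, for which he and Toxvaerd \cite{Toxvaerd} describe a long plateau of infections. Garibaldi, Moen and Pissarides \cite{GMP} call the mechanism a rat race to shield. Schnyder et al.\ \cite{Schnyder} obtain large-cost asymptotics for a quadratic cost paid in all compartments. It is also known that a planner concerned with the final size should wait, and then act strongly so as to land near the herd immunity threshold \cite{Rachel,Bliman}. Our best warning imitates that policy; the point is that selfish individuals carry it out unprompted. By contrast, Kim and Ghim \cite{KG} find numerically that optimal public protection leaves a substantial inefficiency when individuals already distance too much. Work on disclosure in epidemics \cite{HZ,VGW} studies what to reveal about severity, and we have not found the present question there.

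The closest result to Theorem \ref{thm:size} is due to Carnehl, Fukuda and Kos \cite{CFK}. They prove that the final size increases with the coefficient of a quadratic distancing cost, for individuals who attach a fixed loss to infection. Here individuals look ahead, the cost is general and the penalty varies in time. The conclusion is then not evident, since for prescribed contact rates, removing early efforts can reduce the final size \cite{BL}. Theorem \ref{thm:sharp} measures a Braess paradox, as the factor $4/3$ of Roughgarden and Tardos \cite{RT} does for traffic with affine delays. A Braess effect in a vaccination game appears in \cite{Zhang}. We know of no earlier sharp bound of this kind for the SIR distancing game.

Section \ref{sec:model} sets up the game and its hindrances, and Section \ref{sec:results} states the results. Section \ref{sec:examples} illustrates them, in particular with the parameters of \cite{EHT}. The proofs are gathered in Section \ref{sec:maths}, and Section \ref{sec:conclusion} discusses limitations.

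\section{Individual based modeling of a late warning}\label{sec:model}

\subsection{The model}

Fix $\gamma>0$ and $0<\bmin<\beta_0$, and let $\Bc$ be the set of measurable functions from $[0,\infty)$ to $[\bmin,\beta_0]$, identified when they agree almost everywhere. If the population uses the contact rate $\bar\beta\in\Bc$, the susceptible and infected proportions solve
\begin{equation}\label{eq:SIR}
S'=-\bar\beta SI,\qquad I'=\bar\beta SI-\gamma I,
\end{equation}
where $S_0,I_0>0$ and $S_0+I_0\le1$. We write
\[
\Rc_0=\beta_0/\gamma,\qquad S_h=1/\Rc_0,\qquad \rho=\Rc_0S_0 ,
\]
so that $S_h$ is the herd immunity threshold. The solution without effort, $\bar\beta\equiv\beta_0$, is denoted by $(S^0,I^0)$.

\subsection{Individual viewpoint: hindered efforts}

An individual with contact rate $\beta\in\Bc$ is infected at rate $\beta_tI_t$. She pays $c(\beta_t)$ per unit of time while susceptible, and $r_I>0$ upon infection. The following holds throughout. It is the assumption of \cite{EHT}, with the normalization that making no effort is free.

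\begin{ass}\label{ass:cost}
The function $c$ is $\mathcal C^2$ and decreasing on $[\bmin,\beta_0]$, with $c''>0$ and $c(\beta_0)=0$.
\end{ass}

\begin{defn}[Hindrance and equilibrium]
A \emph{hindrance} is a Borel function $\pi:[0,\infty)\times[\bmin,\beta_0]\to[0,\infty]$ such that $\pi(t,\cdot)$ is nonincreasing and $\pi(t,\beta_0)=0$. Under $\pi$, the individual minimizes
\[
\Ck^\pi(\beta,\bar\beta)=\int_0^\infty\big(c(\beta_t)+\pi(t,\beta_t)+r_I\beta_tI_t\big)\,\erm^{-\int_0^t\beta_uI_u\drm u}\,\drm t ,
\]
where $I$ solves \eqref{eq:SIR}. A \emph{$\pi$-equilibrium} is a rate $\tilde\beta\in\Bc$ which minimizes $\Ck^\pi(\cdot,\tilde\beta)$. When $\pi=0$ we speak of a Mean Field Nash equilibrium.
\end{defn}

Caps on the effort, and taxes that grow with it, are hindrances. The \emph{warning at time $\theta\ge0$} is the hindrance $\pi_\theta$ such that $\pi_\theta(t,y)=\infty$ if $t<\theta$ and $y<\beta_0$, and $\pi_\theta(t,y)=0$ otherwise. Nobody makes an effort before $\theta$, and everybody is informed and free afterwards.

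\subsection{Societal viewpoint: final size and cost}

We evaluate a rate $\beta$ used by the whole population through
\[
z(\beta)=1-\frac{S_\infty}{S_0},\qquad J(\beta)=\Ck^0(\beta,\beta)=r_Iz(\beta)+\frac1{S_0}\int_0^\infty c(\beta_t)S_t\,\drm t .
\]
These are the infection probability and the expected cost of each individual who is susceptible at time $0$. Infections that occur before the warning are counted. The penalty is not counted, as if taxes were refunded; counting it would only reduce the gains bounded below. The societal optimum is $J^{opt}=\inf_{\Bc}J$.

\section{Hindered equilibria and the cost of anarchy}\label{sec:results}

\subsection{Effect on the final size}

Our statements need the following preliminary lemma, for which we claim no novelty.

\begin{lem}\label{lem:unique}
For every $\theta\ge0$ there is a unique $\pi_\theta$-equilibrium $\beta^\theta$. In particular, $\beta^\star:=\beta^0$ is the only Mean Field Nash equilibrium. If the game is stopped at a time $T$, as in \cite{EHT}, the cost of any $\pi_\theta$-equilibrium tends to $J(\beta^\theta)$ as $T\to\infty$.
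\end{lem}

For a general hindrance we assert neither existence nor uniqueness. The results apply to every equilibrium that exists.

\begin{thm}\label{thm:size}
For every hindrance $\pi$ and every $\pi$-equilibrium $\tilde\beta$,
\[
z(\tilde\beta)\ge z(\beta^\star).
\]
Moreover $z(\beta^\theta)>z(\beta^\star)$ unless $\beta^\theta=\beta^\star$.
\end{thm}

The compensation of late detection observed in \cite{EHT} is therefore never complete when the delay changes behavior. The impulse controls of \cite{EHT}, which do lower the final size in their simulations, are not a hindrance: they forbid small efforts while allowing a larger one.

\subsection{The best warning for a costly infection}

Let $\hat S_\theta$ be the final value of $S$ when the contact rate is $\beta_0$ before $\theta$ and $\bmin$ afterwards. We shall see that $\hat S_\theta<\gamma/\bmin$, and that $\hat S_\theta$ is continuous, strictly decreasing and eventually below $S_h$. Set
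\[
\theta_h=\min\{\theta\ge0:\hat S_\theta\le S_h\},
\]
a date which depends neither on $c$ nor on $r_I$, and
\begin{equation}\label{eq:L}
L(\theta)=\begin{cases}
\displaystyle 1-\frac1\rho\exp\bigg(-\frac1\gamma\int_{S_h}^{\hat S_\theta}\frac{c(\gamma/n)}{|c'(\gamma/n)|}\,\drm n\bigg)&\text{if }\theta<\theta_h,\\[3mm]
1-\hat S_\theta/S_0&\text{if }\theta\ge\theta_h.
\end{cases}
\end{equation}
The function $L$ is continuous, strictly decreasing on $[0,\theta_h]$ and strictly increasing afterwards.

\begin{thm}\label{thm:severe}
Let $r_I\to\infty$, the other data being fixed. Then $J(\beta^\theta)/r_I\to L(\theta)$ for every $\theta\ge0$, and
\[
r_IL(\theta_h)\le J^{opt}\le J(\beta^{\theta_h})\le r_IL(\theta_h)+O(\sqrt{r_I}).
\]
\end{thm}

Suppose that $\hat S_0>S_h$, which means that maximal effort from the start would stop the outbreak short of herd immunity. Then $\theta_h>0$, and $J(\beta^\star)/J^{opt}$ tends to $L(0)/L(\theta_h)>1$. Each delay $\theta\in(0,\theta_h]$ makes everybody better off once $r_I$ is large, and $J(\beta^{\theta_h})/J^{opt}\to1$.

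\subsection{The largest possible gain}

Fix $\gamma,\beta_0,S_0,I_0$. Let $G$ be the supremum of $J(\beta^\star)/J(\tilde\beta)$ over all $\bmin$, $c$ and $r_I$, all hindrances $\pi$ and all $\pi$-equilibria $\tilde\beta$. Let $G_w$ be the same supremum restricted to the warnings $\pi_\theta$. For $\rho>1$, put
\[
K(\rho)=\frac{1-\erm^{1-\rho}}{1-1/\rho}.
\]

\begin{thm}\label{thm:sharp}
\begin{enumerate}[label=$(\roman*)$]
\item If $\rho>1$, then
\begin{equation}\label{eq:sharp}
K(\rho)\le G_w\le G\le\frac{1-\erm^{1-\rho-\Rc_0I_0}}{1-1/\rho}\le K(\rho)+\frac{\Rc_0I_0}{\rho-1}.
\end{equation}
In particular, for fixed $\Rc_0>1$, both $G_w$ and $G$ tend to $K(\Rc_0)$ as $(S_0,I_0)\to(1,0)$.
\item For all initial data, every equilibrium $\tilde\beta$ of every hindrance satisfies $J(\beta^\star)<2J(\tilde\beta)$.
\end{enumerate}
\end{thm}

The derivative $K'(1+\alpha)$ has the sign of $1+\alpha+\alpha^2-\erm^\alpha$. This expression has a single positive root $\alpha=1.7932\ldots$, and therefore
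\[
\max_{\rho>1}K(\rho)=K(1+\alpha)=1+\frac{\alpha}{1+\alpha+\alpha^2}=1.2984\ldots
\]

\section{Examples}\label{sec:examples}

\subsection{Application to the COVID-19 parameters}

The simulations of \cite{EHT} use $c(y)=\beta_0/y-1$. For this cost, \eqref{eq:L} becomes
\[
L(\theta)=1-\frac{S_h}{\rho\,\hat S_\theta}\,\erm^{1-S_h/\hat S_\theta},\qquad \theta<\theta_h .
\]
Table \ref{tab:L} evaluates $L$ for their values $\gamma=0.1$, $\beta_0=0.2$, $\bmin=0.05$ and $(S_0,I_0)=(0.99,0.01)$. In the limit $r_I\to\infty$, the best warning comes shortly before the peak of the uncontrolled epidemic, and it divides the cost by $1.17$. If $\bmin$, $c$, $r_I$ and the hindrance are all allowed to vary, \eqref{eq:sharp} gives $1.262<G_w\le G<1.278$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Warning & at once & before $\theta_h$ & at $\theta_h$ & after $\theta_h$ & never\\ \hline
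$S^0_\theta$ & $0.990$ & $0.800$ & $0.556$ & $0.400$ & $0.200$\\ \hline
$\hat S_\theta$ & $0.980$ & $0.741$ & $0.500$ & $0.365$ & $0.200$\\ \hline
$L(\theta)$ & $0.580$ & $0.528$ & $0.495$ & $0.631$ & $0.798$\\ \hline
\end{tabular}
\caption{Limit of the equilibrium cost per unit of $r_I$, for several dates of warning.}
\label{tab:L}
\end{table}

\subsection{Comparison with a global planner}\label{sec:planner}

For a fixed $r_I$, a planner can do much better than any hindrance. Keep $c(y)=\beta_0/y-1$ and take
\[
\gamma=1,\quad I_0=1-S_0=\varepsilon^3,\quad\rho=1+\varepsilon,\quad\bmin=\tfrac12,\quad r_I=\big(\beta_0\max_tI^0_t\big)^{-1}.
\]
As $\varepsilon\to0$, \eqref{eq:sharp} shows that $G\to1$. We check in Section \ref{sec:gain} that $J(\beta^\star)/J^{opt}\to2$.

\section{Mathematical details}\label{sec:maths}

We measure time in units of $1/\gamma$. This divides contact rates by $\gamma$, replaces $c$ by $c(\gamma\,\cdot)/\gamma$, and transforms hindrances in the same way. Thus $\gamma=1$ and $S_h=1/\beta_0$. We write $r=r_I$ and $N=S_0+I_0$.

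\subsection{Change of clock}

For any contact rate $\beta$, the function $I$ is positive, Lipschitz and integrable, so it tends to $0$. We often use $s=\int_0^tI_u\drm u$ as the time variable, and a dot denotes $\drm/\drm s$. Then
\begin{equation}\label{eq:clock}
\dot S=-\beta S,\qquad I=N-s-S,\qquad \int_0^\infty I_t\,\drm t=N-S_\infty<1 .
\end{equation}

\begin{lem}\label{lem:elem}
The function $\hat S_\theta$ has the properties stated before \eqref{eq:L}. Moreover, for every $\beta\in\Bc$:
\begin{enumerate}[label=$(\roman*)$]
\item $S_\infty\le\hat S_0$, and if $J(\beta)<\infty$ then $S_\infty\le S_h$;
\item if $S_t\le S_h$, then $S_t-S_\infty\le\sqrt{2S_hI_t}$.
\end{enumerate}
\end{lem}

\begin{proof}
Under a constant rate $y$, the function $I$ is concave in $s$, so its slope $yS-1$ is negative at its zero. Hence $\hat S_\theta<1/\bmin$, and $\hat S_\theta\le S^0_\theta<S_h$ for large $\theta$. The quantity $S+I-(\ln S)/\bmin$ is constant under the rate $\bmin$ and strictly increasing under $\beta_0$. Since $S-(\ln S)/\bmin$ is strictly decreasing on $(0,1/\bmin)$, the function $\hat S_\theta$ is continuous and strictly decreasing.

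$(i)$ By \eqref{eq:clock}, $I\ge N-s-S_0\erm^{-\bmin s}$. So $I$ vanishes, in the clock $s$, no earlier than under $\bmin$, which gives $S_\infty\le\hat S_0$. If $J(\beta)<\infty$, then $\int_0^\infty c(\beta_t)\drm t<\infty$ because $S_\infty>0$. By Jensen's inequality the mean of $\beta$ on $[0,t]$ tends to $\beta_0$. Hence $t^{-1}\ln I_t\to\beta_0S_\infty-1$, and this limit cannot be positive.

$(ii)$ After time $t$ we have $\drm I/\drm S=1/(\beta S)-1\ge(S_t-S)/S_h$. Integrate from $S_\infty$ to $S_t$.
\end{proof}

\subsection{The individual problem}

For $x\in\mathbb R$, let $h(x)=\min_{y\in[\bmin,\beta_0]}\{c(y)+yx\}$ and let $b(x)$ be the minimizer. It equals $\beta_0$ for $x\le\underline x:=-c'(\beta_0)$, it equals $\bmin$ for $x\ge\bar x:=-c'(\bmin)$, and it is the inverse of $-c'$ in between. We have $h'=b$ and $h(0)=0$. Put
\[
g(x)=\int_0^1b(ux)\,\drm u,\qquad q=g-b .
\]
The functions $b$ and $g$ are nonincreasing, Lipschitz, and $\mathcal C^1$ outside $\{0,\underline x,\bar x\}$. They satisfy
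\begin{equation}\label{eq:hgq}
h=xg,\qquad xg'=-q,\qquad xq=c(b),\qquad 0\le q\le g\le\beta_0 .
\end{equation}
In the next lemma, $D_t$ is the value of still being susceptible at time $t$, compared with being infected.

\begin{lem}\label{lem:indiv}
Let $\tilde\beta\in\Bc$, and let $I$ be the corresponding infected proportion.
\begin{enumerate}[label=$(\roman*)$]
\item If $\tilde\beta$ is a $\pi$-equilibrium, there is an absolutely continuous $D:[0,\infty)\to[r\erm^{-\beta_0},r]$ with $D_\infty=r$ such that, with $x=DI$ and for almost every $t$,
\[
D'=c(\tilde\beta)+\pi(t,\tilde\beta)+\tilde\beta x\ge h(x),\qquad\tilde\beta\ge b(x).
\]
\item The rate $\tilde\beta$ is a Mean Field Nash equilibrium if and only if there is a positive $D$ with $D'=h(DI)$, $\tilde\beta=b(DI)$ and $D_\infty=r$. In that case $J(\tilde\beta)=r-D_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $D$ be positive, nondecreasing and absolutely continuous, with $D_\infty=r$, and let $x=DI$. For $\beta\in\Bc$ put $Q_t=\exp(-\int_0^t\beta I)$. Integrating $(QD)'=Q(D'-\beta x)$ gives
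\begin{equation}\label{eq:verif}
\Ck^\pi(\beta,\tilde\beta)=r-D_0+\int_0^\infty Q_t\big[c(\beta_t)+\pi(t,\beta_t)+\beta_tx_t-D'_t\big]\drm t .
\end{equation}
This proves sufficiency in $(ii)$, and the formula for $J$.

Now let $\tilde\beta$ be a $\pi$-equilibrium. Define $r-D_t$ as the cost of following $\tilde\beta$ from time $t$ on, for an individual susceptible at $t$. She reaches time $t$ with positive probability, and switching to $\beta_0$ from then on is not profitable. Hence $r\exp(-\beta_0\int_t^\infty I)\le D_t\le r$. Differentiating the definition gives the formula for $D'$.

Apply \eqref{eq:verif} to $\beta=\max(\tilde\beta,b(x))$. The bracket vanishes where $\tilde\beta\ge b(x)$. It is negative elsewhere, because $b(x)$ is the unique minimizer and $\pi(t,\cdot)$ is nonincreasing. Since $r-D_0$ is the minimal cost, $\tilde\beta\ge b(x)$ almost everywhere. When $\pi=0$, the choice $\beta=b(x)$ shows in the same way that $\tilde\beta=b(x)$.
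\end{proof}

\subsection{The family of unhindered trajectories}

We shoot on the initial value of $D$; see \cite{OR} for a related argument under SI dynamics. For $\delta>0$, let $(S,D)(s;\delta)$ solve
\begin{equation}\label{eq:shoot}
\dot S=-b(x)S,\quad\dot D=g(x)D,\qquad x=DI,\quad I=N-s-S,\qquad(S,D)(0)=(S_0,\delta).
\end{equation}
The solution exists for all $s\ge0$, including those for which $I<0$, and $\delta\le D\le\delta\erm^{\beta_0s}$. Let $\omega(\delta)<N$ be the first zero of $I$, and put $\Phi(\delta)=D(\omega(\delta);\delta)$.

\begin{lem}\label{lem:shoot}
\begin{enumerate}[label=$(\roman*)$]
\item $S<S_h$ at $s=\omega(\delta)$, and $I<0$ for $s>\omega(\delta)$.
\item $(S,D)$ is $\mathcal C^1$ in $(s,\delta)$, with $\partial_\delta D>0$ and $\partial_\delta S\ge0$.
\item $\omega$ is nonincreasing, and $\Phi$ is an increasing homeomorphism of $(0,\infty)$.
\end{enumerate}
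\end{lem}

\begin{proof}
We omit the argument $x$ of $b$, $g$ and $q$. Put $P=1-bS$ and $F=gI-P$, so that $\dot I=-P$ and $\dot x=DF$. At a zero of $F$ in $[0,\omega]$ we have $\dot x=0$. As $b$ and $g$ are Lipschitz, $b(x)$ and $g(x)$ have derivative zero there, and $\dot F=-g^2I-b^2S<0$. So $F$ has at most one zero, and $x$ takes each value at most twice on $[0,\omega]$. The bounded nonnegative functions
\[
k=-Db'(x),\qquad\ell=-Dg'(x)
\]
are therefore defined at all but finitely many points of $[0,\omega]$. They satisfy $\dot b=-kF$, $\dot g=-\ell F$ and, by \eqref{eq:hgq}, $\ell I=q$.

$(i)$ We compute
\begin{equation}\label{eq:P}
\dot P=-kSP+kSgI+b^2S .
\end{equation}
Thus $P\exp(\int_0^skS)$ is strictly increasing on $[0,\omega]$. Since $I$ goes from $I_0$ to $0$, the function $P$ is positive somewhere. Hence there is $s_1\in[0,\omega)$ such that $P<0$ on $[0,s_1)$ and $P>0$ on $(s_1,\omega]$. In particular $\beta_0S<1$ at $\omega$. Afterwards $\dot I=\beta_0S-1<0$, so that $x<0$ and $k=\ell=0$.

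$(ii)$ Difference quotients in $\delta$ solve a linear system with bounded coefficients. These coefficients converge at every $s$ where $x\notin\{0,\underline x,\bar x\}$, hence almost everywhere. By dominated convergence and Gronwall's lemma, the derivatives
\[
a=\frac{\partial\ln D}{\partial\ln\delta},\qquad\sigma=\frac{\partial\ln S}{\partial\ln\delta}
\]
exist, and by the same argument they are continuous in $(s,\delta)$. With $X=Ia-S\sigma$, they solve
\[
\dot a=-\ell X,\qquad\dot\sigma=kX,\qquad(a,\sigma)(0)=(1,0).
\]
The off-diagonal coefficients $\ell S$ and $kI$ are nonnegative, so $a>0$ and $\sigma\ge0$.

$(iii)$ By the implicit function theorem,
\[
\frac{\drm\omega}{\drm\ln\delta}=-\frac{S\sigma}{P}\Big|_{s=\omega}\le0,\qquad
\frac{\drm\ln\Phi}{\drm\ln\delta}=\frac{Y}{P}\Big|_{s=\omega},\quad\text{where }Y=Pa+gX .
\]
We must show that $Y(\omega)>0$. From $\dot X=-Pa-qX+bS\sigma-kSX$ and $S\sigma=Ia-X$, we get
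\begin{equation}\label{eq:X}
\dot X=-(g+kS)X+(bI-P)a .
\end{equation}
The last term is nonnegative on $[0,s_1)$ and $X(0)=I_0$. So $X(s_1)>0$, and therefore $Y(s_1)>0$. Next,
\[
P\dot a+\dot gX=-\ell(P+F)X=-qgX=-q(Y-Pa).
\]
Combining this with \eqref{eq:P} and \eqref{eq:X} gives
\[
\dot Y=-(g+q+kS)Y+\big(kSgI+b^2S+gbI+qP\big)a .
\]
The last term is nonnegative on $[s_1,\omega]$, so $Y(\omega)>0$. Finally $\Phi$ is onto because $\delta\le\Phi(\delta)\le\delta\erm^{\beta_0}$.
\end{proof}

We can now prove Lemma \ref{lem:unique}.

\begin{proof}
Along \eqref{eq:shoot}, the function $I$ is Lipschitz in $s$, so $t=\int\drm s/I$ maps $[0,\omega)$ onto $[0,\infty)$. By Lemma \ref{lem:indiv}$(ii)$, Mean Field Nash equilibria correspond to the solutions of $\Phi(\delta)=r$. There is exactly one, which we call $\delta^\star$.

Under $\pi_\theta$, a strategy of finite cost equals $\beta_0$ before $\theta$. When the individual and the population use such strategies, $r-\Ck^{\pi_\theta}$ is $S^0_\theta/S_0$ times the same quantity for the unhindered game started at $(S^0_\theta,I^0_\theta)$. This reduces all assertions to the case $\theta=0$.

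With a horizon $T$, Lemma \ref{lem:indiv} holds with $D_T=r$, by the same proof. An equilibrium then has cost $r-\delta_T$, where $\delta_T\in[r\erm^{-\beta_0},r]$ and $D_T(\delta_T)=r$. Here $D_T(\delta)$ is the value of $D$ in \eqref{eq:shoot} at the calendar time $t=T$. It is continuous in $\delta$ and increases to $\Phi(\delta)$ as $T\to\infty$. By Dini's theorem $\Phi(\delta_T)\to r$, so $\delta_T\to\delta^\star$.
\end{proof}

\subsection{Proof of the comparison of final sizes}

We prove Theorem \ref{thm:size}. The trajectories \eqref{eq:shoot} sweep out a surface, and we show that a hindered equilibrium stays on one side of it.

\begin{proof}
By Lemma \ref{lem:shoot}$(ii)$, for each $s$ the map $\delta\mapsto D(s;\delta)$ is a diffeomorphism of $(0,\infty)$. Hence the relation $\Sigma(s,D(s;\delta))=S(s;\delta)$ defines a $\mathcal C^1$ function $\Sigma$ with $\partial_D\Sigma\ge0$. Differentiating it in $s$ gives
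\begin{equation}\label{eq:surface}
\partial_s\Sigma+g(\xi)D\,\partial_D\Sigma=-b(\xi)\Sigma,\qquad\xi=D(N-s-\Sigma).
\end{equation}

Write the $\pi$-equilibrium in its own clock $s\in[0,\tilde\omega]$, where $\tilde\omega=N-\tilde S_\infty$. Let $\tilde D$ and $\tilde x=\tilde D\tilde I$ be given by Lemma \ref{lem:indiv}$(i)$, so that
\[
\tilde\beta\ge b(\tilde x),\qquad\dot{\tilde D}\ge g(\tilde x)\tilde D,\qquad\tilde D(\tilde\omega)=r .
\]
Put $\Delta(s)=\tilde S(s)-\Sigma(s,\tilde D(s))$. Then $\Delta(0)=0$, because $\Sigma(0,\cdot)=S_0$. Evaluating \eqref{eq:surface} at $(s,\tilde D(s))$, we obtain almost everywhere
\begin{align*}
\dot\Delta&=-\tilde\beta\tilde S+b(\xi)\Sigma+\big(g(\xi)\tilde D-\dot{\tilde D}\big)\partial_D\Sigma\\
&\le-\big(\tilde\beta-b(\tilde x)\big)\tilde S+\Big[b(\xi)\Sigma-b(\tilde x)\tilde S+\big(g(\xi)-g(\tilde x)\big)\tilde D\,\partial_D\Sigma\Big].
\end{align*}
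We have $\xi-\tilde x=\tilde D\Delta$, and $b$ and $g$ are Lipschitz. So the square bracket equals $\lambda\Delta$ for a bounded function $\lambda$. It follows that $\Delta(\tilde\omega)\le0$, with equality only if $\tilde\beta=b(\tilde x)$ almost everywhere.

Choose $\delta$ such that $D(\tilde\omega;\delta)=r$. Then
\[
I(\tilde\omega;\delta)=N-\tilde\omega-\Sigma(\tilde\omega,r)=\Delta(\tilde\omega)\le0 ,
\]
so $\omega(\delta)\le\tilde\omega$. Since $D$ increases with $s$, this gives $\Phi(\delta)\le r=\Phi(\delta^\star)$. By Lemma \ref{lem:shoot}$(iii)$, we have $\delta\le\delta^\star$ and
\[
\omega(\delta^\star)\le\omega(\delta)\le\tilde\omega .
\]
By \eqref{eq:clock}, this is the inequality $z(\beta^\star)\le z(\tilde\beta)$.

In case of equality, $\omega(\delta)=\tilde\omega$, so $\Delta(\tilde\omega)=0$ and $\tilde\beta=b(\tilde x)$. If $\pi=\pi_\theta$, the penalty vanishes along $\tilde\beta$, and therefore $\tilde D'=h(\tilde x)$. Lemma \ref{lem:indiv}$(ii)$ then gives $\tilde\beta=\beta^\star$.
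\end{proof}

\subsection{Computation of the limiting cost}

We turn to Theorem \ref{thm:severe}.

\begin{proof}
By Lemma \ref{lem:elem}$(i)$, we have $J^{opt}\ge r\big(1-\min(\hat S_0,S_h)/S_0\big)=rL(\theta_h)$.

Fix $\theta$; constants below may depend on everything except $r$. Let $(S,I,D)$, for $s\in[0,\omega]$, be the Mean Field Nash equilibrium started at $(S^0_\theta,I^0_\theta)$. In this proof $N=S^0_\theta+I^0_\theta$. We have $J(\beta^\theta)=r-S(0)D(0)/S_0$, and the logarithmic derivative of $SD$ is $q(x)$. Hence
\begin{equation}\label{eq:Jq}
\frac{J(\beta^\theta)}r=1-\frac{S_\infty}{S_0}\exp\Big(-\int_0^\omega q(x)\,\drm s\Big).
\end{equation}

\emph{Step 1: maximal effort.} Put $\eta=\bar x\erm^{\beta_0}/r$, and take $r$ so large that $\eta<I^0_\theta$. Since $D\ge r\erm^{-\beta_0}$, the contact rate is $\bmin$ whenever $I\ge\eta$. So $I$ coincides with the concave function $\hat I(s)=N-s-S^0_\theta\erm^{-\bmin s}$ until the first time $s_\eta$ at which it equals $\eta$. At that time $\bmin S<1$. Afterwards $\dot I<0$ whenever $I\ge\eta$, so $I\le\eta$ on $[s_\eta,\omega]$.

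The function $\hat I$ vanishes at $\hat s=N-\hat S_\theta$, and $\hat I(s)\ge I^0_\theta(1-s/\hat s)$ on $[0,\hat s]$. Therefore $s_\eta=\hat s-O(1/r)$ and $S(s_\eta)=\hat S_\theta+O(1/r)$. Using also $\hat I\ge\eta$ on $[0,s_\eta]$, we find
\begin{equation}\label{eq:step1}
\int_0^{s_\eta}q(x)\,\drm s=\int_0^{s_\eta}\frac{c(\bmin)}{D\hat I}\,\drm s=O\Big(\frac{\ln r}r\Big).
\end{equation}

\emph{Step 2: final size.} We know that $S_\infty<S_h$. Apply Lemma \ref{lem:elem}$(ii)$ at the first $s\ge s_\eta$ with $S\le S_h$. Since $I\le\eta$ there, this gives
\begin{equation}\label{eq:step2}
S_\infty=\min(\hat S_\theta,S_h)+O(r^{-1/2}),\qquad\omega=\hat s+(\hat S_\theta-S_h)^++O(r^{-1/2}).
\end{equation}
If $\theta\ge\theta_h$, then $\omega-s_\eta=O(r^{-1/2})$. As $q$ is bounded, \eqref{eq:Jq}--\eqref{eq:step2} yield $J(\beta^\theta)=rL(\theta)+O(\sqrt r)$.

\emph{Step 3: the plateau.} Let $\theta<\theta_h$. For $s$ in the interval $U=(\hat s,N-S_h)$, the number $n=N-s$ lies in $(S_h,\hat S_\theta)$, so $1/n\in(\bmin,\beta_0)$. Put $x^\circ(s)=-c'(1/n)>0$, which is the only solution of $nb(x)=1$. By \eqref{eq:hgq} and \eqref{eq:shoot},
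\[
\dot x=c(b(x))+D\big(nb(x)-1\big).
\]
Fix $[s',s'']\subset U$ with $s'<s''$, and $\zeta>0$. There are $C,\nu>0$, independent of $r$, such that on $[s',s'']$
\[
\frac{\drm}{\drm s}|x-x^\circ|\le C-\nu r\quad\text{whenever }|x-x^\circ|\ge\zeta .
\]
Moreover $0\le x(s')\le r\eta=\bar x\erm^{\beta_0}$. Hence $|x-x^\circ|\le\zeta$ at $s''$ for large $r$. So $x\to x^\circ$ pointwise on $U$. By \eqref{eq:step1}, \eqref{eq:step2} and dominated convergence,
\[
\int_0^\omega q(x)\,\drm s\longrightarrow\int_Uq(x^\circ)\,\drm s=\int_{S_h}^{\hat S_\theta}\frac{c(1/n)}{|c'(1/n)|}\,\drm n .
\]
Inserting this in \eqref{eq:Jq} and restoring the unit of time gives \eqref{eq:L}.
\end{proof}

\subsection{Proof of the bounds on the gain}\label{sec:gain}

We now prove Theorem \ref{thm:sharp}.

\begin{proof}
Write $z=z(\beta^\star)$ and $\tilde z=z(\tilde\beta)$. Theorem \ref{thm:size} and Lemma \ref{lem:shoot}$(i)$ give
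\begin{equation}\label{eq:key}
J(\tilde\beta)\ge r\tilde z\ge rz,\qquad\rho(1-z)<1 .
\end{equation}

$(i)$ At the Mean Field Nash equilibrium, $\int_0^\infty I_t\,\drm t=I_0+S_0z$ by \eqref{eq:clock}. Making no effort is not a profitable deviation, so $J(\beta^\star)\le r(1-\erm^{-\beta_0I_0-\rho z})$. Hence
\[
\frac{J(\beta^\star)}{J(\tilde\beta)}\le\frac{1-\erm^{-\beta_0I_0-\rho z}}z .
\]
The numerator is concave in $z$ and nonnegative at $0$, so the quotient decreases in $z$. Replacing $z$ by $1-1/\rho$ gives the third inequality of \eqref{eq:sharp}. The fourth follows from $1-\erm^{-\beta_0I_0}\le\beta_0I_0$ and $\rho\erm^{1-\rho}\le1$.

For the first inequality, Theorem \ref{thm:severe} gives $G_w\ge L(0)/L(\theta_h)$ for every $\bmin$ and $c$. Take
\[
\bmin=\varepsilon,\qquad c(y)=(\beta_0-y)+\varepsilon(\beta_0-y)^2,
\]
and let $\varepsilon\to0$. Since $S_0\erm^{-\varepsilon}\le\hat S_0\le S_0$, eventually $\theta_h>0$ and $L(\theta_h)=1-1/\rho$. Also $c(y)/|c'(y)|\to\beta_0-y$ uniformly. For $\theta=0$, the integral in \eqref{eq:L} therefore tends to
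\[
\int_{S_h}^{S_0}\Big(\beta_0-\frac1n\Big)\drm n=\rho-1-\ln\rho .
\]
Thus $L(0)\to1-\erm^{1-\rho}$, and $G_w\ge K(\rho)$.

$(ii)$ We compare both games with an epidemic in which only the initial cases are contagious. Let $E(j)$, $j\ge0$, solve
\[
\frac{\drm\ln E}{\drm j}=-g(jE),\qquad E(I_0)=\delta^\star .
\]
Along the Mean Field Nash equilibrium, put $w=\ln D-\ln E(I)$. Then $w(0)=0$ and
\[
\dot w=g(DI)-(1-bS)\,g\big(E(I)I\big).
\]
When $w\ge0$ we have $g(DI)\le g(E(I)I)\le\beta_0$, so $\dot w\le\beta_0bS=-\beta_0\dot S$. Hence $w\le\beta_0(S_0-S)$ throughout. At $s=\omega(\delta^\star)$ this reads $E(0)\ge r\erm^{-\rho z}$.

Now put $V_t=E(I_0\erm^{-t})$. Since $\tilde I_t\ge I_0\erm^{-t}$ and $h$ is increasing,
\[
V'=h(VI_0\erm^{-t})\le h(V\tilde I)\le c(\tilde\beta)+\tilde\beta\tilde IV .
\]
Therefore $(\tilde SV)'\le c(\tilde\beta)\tilde S$, and integration gives $(1-\tilde z)E(0)-\delta^\star\le J(\tilde\beta)-r\tilde z$. With $J(\beta^\star)=r-\delta^\star$ and \eqref{eq:key}, we conclude that
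\[
J(\beta^\star)-J(\tilde\beta)\le r(1-\tilde z)(1-\erm^{-\rho z})\le r\rho(1-z)z<rz\le J(\tilde\beta).\qedhere
\]
\end{proof}

It remains to check the example of Section \ref{sec:planner}. There $\max_tI^0_t=I_0+S_h(\varepsilon-\ln(1+\varepsilon))\sim\varepsilon^2/2$, so $r\sim2/\varepsilon^2$. The function $D=rS^0_\infty/S^0$ satisfies $DI^0\le1/\beta_0=\underline x$. Hence $\beta^\star\equiv\beta_0$ by Lemma \ref{lem:indiv}$(ii)$. The final size relation $-\ln(1-z)=\rho z+\beta_0I_0$ then gives $J(\beta^\star)=rz\sim2r\varepsilon$.

Let the planner wait until $S=S_h$, impose $\bmin$ for a time $\varepsilon^{-1/2}$, and then return to $\beta_0$. The effort costs $O(\varepsilon^{-1/2})=o(r\varepsilon)$. During it $I'\le-I/2$, so $S$ drops by $O(\varepsilon^2)$ and $I$ falls to $o(\varepsilon^2)$. By Lemma \ref{lem:elem}$(ii)$, later infections amount to $o(\varepsilon)$. Together with Lemma \ref{lem:elem}$(i)$, this shows that $J^{opt}=r(1-1/\rho)+o(r\varepsilon)\sim r\varepsilon$, as claimed.

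\section{Conclusion and open questions}\label{sec:conclusion}

In this game a late warning never prevents infections, so its whole benefit is saved effort. For a very costly infection, the effort that can be saved makes up the entire cost of anarchy, to leading order. An early warning produces a long plateau on which everybody waits for others to be infected. A warning at $\theta_h$ produces a short and intense reaction which stops the epidemic near herd immunity.

These results describe the model and are not a case for withholding information. The warning at $\theta_h$ can let prevalence climb almost to its uncontrolled peak. The model attaches no cost to overloaded hospitals or lost trust, and no value to time gained for a vaccine. Table \ref{tab:L} also shows that a warning which comes too late can lose more than the best one gains. Finally, the horizon is sent to infinity before $r_I$, and Theorem \ref{thm:severe} says nothing about a fixed finite horizon.

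We have not determined the smallest $r_I$ for which a delay helps. In particular, we prove no gain at the value $r_I=300$ used in \cite{EHT}. We do not know whether the constant $2$ in Theorem \ref{thm:sharp}$(ii)$ is optimal. The proof of Theorem \ref{thm:size} relies on the planar system \eqref{eq:shoot}, and whether the theorem survives a latent period is open.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{Bliman} P.-A. Bliman, M. Duprez, Y. Privat, and N. Vauchelet. Optimal immunity control and final size minimization by social distancing for the SIR epidemic model. \emph{J. Optim. Theory Appl.}, 189:408--436, 2021.
\bibitem{BL} T. Britton and L. Leskel\"a. Optimal intervention strategies for minimizing total incidence during an epidemic. arXiv:2202.07780, 2022.
\bibitem{CFK} C. Carnehl, S. Fukuda, and N. Kos. Epidemics with behavior. \emph{J. Econom. Theory}, 2023. arXiv:2103.00591.
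\bibitem{VGW} F. de V\'ericourt, H. Gurkan, and S. Wang. Informing the public about a pandemic. \emph{Management Science}, 2021. doi:10.1287/mnsc.2021.4016.
\bibitem{EHT} R. Elie, E. Hubert, and G. Turinici. Contact rate epidemic control of COVID-19: an equilibrium view. arXiv:2004.08221, 2020.
\bibitem{GMP} P. Garibaldi, E. R. Moen, and C. A. Pissarides. Static and dynamic inefficiencies in an optimizing model of epidemics. \emph{Economic Theory}, 2023. doi:10.1007/s00199-023-01533-w.
\bibitem{HZ} J. Hu and Z. Zhou. Disclosure in epidemics. \emph{J. Econom. Theory}, 202:105469, 2022.
\bibitem{KG} W. Kim and C.-M. Ghim. Welfare-optimal epidemic control can increase the private burden of distancing. arXiv:2612.25181, 2026.
\bibitem{OR} C. D. Olson and T. C. Reluga. Social distancing equilibria in games under conventional SI dynamics. arXiv:2603.12107, 2026.
\bibitem{Rachel} \L. Rachel. An analytical model of Covid-19 lockdowns. Centre for Macroeconomics Discussion Paper 2020-29, 2020.
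\bibitem{Reluga} T. C. Reluga. Game theory of social distancing in response to an epidemic. \emph{PLoS Comput. Biol.}, 6:e1000793, 2010.
\bibitem{RT} T. Roughgarden and \'E. Tardos. How bad is selfish routing? \emph{J. ACM}, 49:236--259, 2002.
\bibitem{Schnyder} S. K. Schnyder, J. J. Molina, R. Yamamoto, and M. S. Turner. Nash epidemics. arXiv:2407.04366, 2024.
\bibitem{Toxvaerd} F. Toxvaerd. Equilibrium social distancing. Cambridge Working Papers in Economics, 2020.
\bibitem{Zhang} H.-F. Zhang, Z. Yang, Z.-X. Wu, B.-H. Wang, and T. Zhou. Braess's paradox in epidemic game: better condition results in less payoff. arXiv:1305.0361, 2013.
\end{thebibliography}}

\end{document}
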